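# What Are Self-Reported Workflow Labels Worth in LLM Serving? From the Collapse of Quotas to Sharp Hit Ratio Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Simchi-Levi, and Yao showed that a multi-turn large language model (LLM) server can improve on least-recently-used (LRU) eviction by giving each workflow its own memory quota, provided that it observes each conversation's workflow. We ask how much of this improvement survives when clients report their own labels, free of charge, to maximize their own hits. In the mean-field limit, with strictly increasing interarrival distributions, every quota vector collapses to LRU in equilibrium. We therefore study all menus that map a label to a random time-to-live. Suppose that the workflows have nonincreasing reuse hazards and are ordered in speed by likelihood ratio, as exponential workflows are. If faster workflows have no smaller reuse potential, no menu beats LRU by more than an explicit factor $\Gamma(\rho)\le 4/3$, where $\rho$ is the smallest reuse potential. This factor is sharp for every $\rho$. In the fitted models of all three mixtures that they tested, no menu beats LRU at all. For workflows that rescale one Lipschitz interarrival distribution $F$ and share a reuse potential, the gain is bounded if and only if $\liminf_{t\downarrow0}F(t)/t>0$. Finally, for $J$ exponential workflows with a common geometric turn count, we allow the server to audit labels against observed behavior. The largest possible gain over the best label-free policy then lies between $J-1$ and $J$, and it is at most $4/3$ if the server forgets earlier reports. With verified labels it is unbounded already for $J=2$.

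## 1. Introduction

In an experiment of Gao, Simchi-Levi, and Yao (2026), hereafter GSY, legal, business, and finance conversations share a key-value (KV) cache with slower mathematics and science conversations. Reserving 78% of the memory for the first group raises the predicted hit ratio from 17.7% to 21.4%. In the same model, a mathematics conversation that calls itself a legal one raises its chance of finding its history in memory from 6% to 42%. In this paper, we study what a server can achieve when its clients act on such incentives.

### 1.1 The Importance of Who Supplies the Label

The workflow-aware quota LRU (WAQ-LRU) policy of GSY keeps one LRU list for each workflow. With optimized quotas it weakly dominates LRU in the mean-field limit. The analysis assumes that workflow labels are observable.

On a public API, a label may be an application name, an endpoint, or a retention hint, and the client chooses each of these. Cached tokens typically cost a tenth of the regular price or less, so the client has a reason to choose the label that yields the most hits.

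### 1.2 From Quotas to Menus of Lotteries

Quotas fail for a simple reason: every client prefers the list with the longest time-to-live (TTL). A server has other instruments, however. It can offer a short TTL with certainty under one label, and a small chance of a long TTL under another. Clients who return quickly prefer the first offer and clients who return slowly prefer the second. Labels can thus be informative without any payment.

> *Research question 1: If labels are self-reported, by how much can any menu of TTL lotteries improve on LRU?*

### 1.3 Auditing Labels over Multiple Turns

A multi-turn conversation also reveals something about itself. The server sees how quickly earlier turns arrived and can compare this with the declared label. A label-free policy can use the same observations, so it is the appropriate benchmark.

> *Research question 2: If the server may use the entire conversation history, what do self-reported labels add?*

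### 1.4 Main Contributions

Throughout, clients may misreport labels, but they cannot change their traffic, and labels carry no charge.

1. ***Sharp limits for menus.*** We show that quotas collapse to LRU when interarrival distributions are strictly increasing (Proposition 2). For workflows with nonincreasing reuse hazards and likelihood-ratio-ordered speeds, we bound the mean-field gain of every TTL menu (Theorem 1). The sharp factor is $\Gamma(\rho)\le4/3$ when faster workflows have no smaller reuse potential. We also give a condition under which LRU is exactly optimal among menus.

2. ***A dichotomy.*** For workflows that differ only in time scale and have a Lipschitz interarrival distribution, we determine exactly when the gain is bounded (Theorem 2). It is bounded for exponential interarrival times and unbounded for lognormal ones.

3. ***The value of auditing.*** For $J$ exponential workflows with a common geometric turn count, we determine the largest gain of arbitrary policies over label-free ones to within an additive one (Theorem 3). The upper bound $J$ holds at every finite capacity.

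**Organization.** Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4 and 5 answer the two research questions. Section 6 applies the results to the workloads of GSY, and Section 7 concludes. All proofs are in the appendices.

### 1.5 Notation

We write $a\wedge b=\min\{a,b\}$ and $L(u)=-\ln(1-u)$. Workflows are indexed by $c,i,k$ and turns by $j$. Derivatives of concave functions are right derivatives.

## 2. Prior Work

### 2.1 Workflow-Aware Cache Management

The TTL view of LRU goes back to Fagin (1977) and Che et al. (2002). Chu et al. (2016) showed under this approximation that an optimized partition weakly dominates a shared LRU cache. GSY proved the analogue for growing conversations. Dehghan et al. (2016) and Ferragut et al. (2016) optimize timers, and the latter identify the role of hazard rates. For LLM serving, Arif et al. (2026) evict according to a classified intent, and Miao et al. (2026) give an asymptotically optimal routing and retention policy. These works take class information as given or inferred. They do not treat it as a client's choice.

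### 2.2 Incentives in Shared Caches

Pu et al. (2016) show that isolation, strategy-proofness, and Pareto efficiency conflict when users share files and can fake accesses. Khailo (2026) studies keep-alive requests to prompt caches. Narayana and Kash (2026) use payments to elicit preferences over keep-alive policies. Our clients send no extra requests and pay nothing for their labels. We know of no earlier bound on the hit ratio that can be gained from such reports.

### 2.3 Screening

Related questions have been studied for money burning (Hartline and Roughgarden 2008) and for self-reported job sizes in queues (Grosof and Mitzenmacher 2022). Our first lemma uses the comparison of certainty equivalents due to Pratt (1964). Proposition 2 is an equilibrium argument in the style of Wardrop (1952). The extremal instance for $4/3$ resembles Pigou's example in selfish routing (Roughgarden and Tardos 2002), although here the benchmark must itself respect incentives.

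Jackson and Sonnenschein (2007) showed that linking decisions relaxes incentive constraints. The lower bound in Theorem 3 borrows the idea of letting an agent choose its own statistical test from Bates et al. (2022); see also Shi et al. (2025).

## 3. The Model

### 3.1 The Multi-Turn Conversation Model and LRU

We use the multi-turn conversation model of GSY. The cache holds $N$ blocks. Conversations of workflow $c\in\{1,\dots,J\}$ arrive in a Poisson stream of rate $N\lambda_c$. Each has $M_c$ turns, and its session has $R_{c,j}$ blocks after turn $j$, where $R_{c,j}$ is increasing in $j$.

The interarrival times (IATs) between turns are i.i.d. with a Lipschitz distribution function $F_c$ of finite mean. Turn counts, size sequences, and IATs are independent, and distinct conversations are independent. The terminal size $R_{c,M_c}$ has a finite exponential moment, and $\mathbb P(M_c>1)>0$. Put

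$$
A_c=\lambda_c\,\mathbb E\sum_{j\le M_c}R_{c,j},\qquad
\rho_c=\frac{\mathbb E\sum_{j<M_c}R_{c,j}}{\mathbb E\sum_{j\le M_c}R_{c,j}}\in(0,1).
$$

Thus $A_c$ is the rate of requested blocks and $\rho_c$ is the *reuse potential*. Define

$$
H_c(t)=\rho_cF_c(t),\qquad K_c(t)=\int_0^t(1-H_c(s))\,ds,\qquad m_c(t)=\frac{H_c'(t)}{1-H_c(t)}.
$$

A requested block that is given TTL $t$ yields $H_c(t)$ expected hits and occupies memory for expected time $K_c(t)$. We call $m_c$ the *reuse hazard*. It is the marginal value of memory in Appendix B of GSY, and their displacement curve is $A_cK_c$.

Let $t^*$ and $V^{\rm LRU}$ be given by

$$
\sum_cA_cK_c(t^*)=1,\qquad V^{\rm LRU}=\sum_cA_cH_c(t^*).
$$

GSY (Proposition 3) prove that, as $N\to\infty$, the TTL under LRU converges in probability to $t^*$ and the hit ratio converges to $V^{\rm LRU}/\sum_cA_c$. The denominator does not depend on the policy. We therefore compare *hit rates* $V$, the number of reused blocks per unit time divided by $N$.

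### 3.2 Reports and Retention Rules

The *history* of a conversation at turn $j$ is $x=(j;R_1,\dots,R_j;W_1,\dots,W_{j-1})$, where the $W$'s are its past IATs. The server observes histories. It observes neither workflows nor terminations.

At each turn the client declares a label from a finite set. Its *strategy* may depend on its workflow, its history, and private randomization. It has no further knowledge of its future turns. It maximizes its expected number of reused blocks.

**Definition 1 (Retention Rules).** A *rule* assigns a random TTL to a session after each turn, with a law depending on the history and on all labels declared so far.

- A rule is *forgetful* if the law depends only on the history and the current label.
- It is a *TTL menu* if the law depends only on the current label.
- It is *label-free* if the law depends only on the history.

Under a TTL menu, the set of best labels depends only on the workflow. In that case we let a conversation pick one of them at the outset, possibly at random and independently of its trajectory, and keep it.

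A rule and a strategy determine a *profile* $G(t\mid x)$, the probability that the TTL assigned at history $x$ exceeds $t$. The profile does not depend on which workflow plays the strategy.

Let $\omega_c(E)=\mathbb E\sum_{j\le M_c}R_{c,j}\mathbb 1\{x_j\in E\}$ be the size-weighted measure on histories. For a turn-$j$ history, let $p_c(x)=\mathbb P(M_c>j\mid M_c\ge j)$. The expected hits and memory-time of a conversation are

$$
\begin{aligned}
U_c(G)&=\int\!\!\int_0^\infty G(t\mid x)\,p_c(x)F_c'(t)\,dt\,\omega_c(dx),\\
C_c(G)&=\int\!\!\int_0^\infty G(t\mid x)\,\bigl(1-p_c(x)F_c(t)\bigr)\,dt\,\omega_c(dx).
\end{aligned}
$$

An *outcome* consists of a rule and an optimal strategy for each workflow, such that the mean occupancy is within capacity. One workflow can copy another's strategy, so the resulting profiles satisfy

$$
U_c(G_c)\ge U_c(G_i)\quad\text{for all }c,i,\qquad \sum_c\lambda_cC_c(G_c)\le1. \tag{1}
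$$

The hit rate of the outcome is $V=\sum_c\lambda_cU_c(G_c)$. Let $V^{\rm free}$ be the supremum of $V$ over label-free rules. The constant TTL $t^*$ shows that $V^{\rm LRU}\le V^{\rm free}$.

### 3.3 Relation to Finite Systems

A *capacity-$N$ policy* is a stationary, possibly randomized way of keeping at most $N$ blocks. It may use all past turns, sizes, and declarations of all conversations. Blocks enter the cache only at a turn of their own conversation. Strategies are *in equilibrium* if no single conversation gains by changing its strategy.

**Proposition 1 (Finite Systems).**

(a) *Every equilibrium of every capacity-$N$ policy has hit rate $\sum_c\lambda_cU_c(G_c)$ for some functions $G_c(t\mid x)\in[0,1]$ that are nonincreasing in $t$ and satisfy (1).*

(b) *For every outcome with hit rate $V$, there are capacity-$N$ policies under which the same strategies have hit rate tending to $V$, while the largest gain from a deviation tends to zero.*

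## 4. Mean-Field Limits of Quotas and TTL Menus

### 4.1 The Collapse of Quotas

Consider WAQ-LRU with quota fractions $\alpha_\ell$ summing to one. Suppose that a fraction $y_{c\ell}$ of workflow $c$ joins list $\ell$. Applying the LRU limit to each list, its TTL $t_\ell$ solves

$$
\sum_cy_{c\ell}A_cK_c(t_\ell)=\alpha_\ell .
$$

We set $t_\ell=0$ if $\alpha_\ell=0$, and $t_\ell=\infty$ for an unused list with positive quota. In an equilibrium, $y_{c\ell}>0$ only if $\ell$ maximizes $F_c(t_\ell)$.

**Proposition 2 (Quota Collapse).** *Suppose that every $F_c$ is strictly increasing. For every quota vector an equilibrium exists, and in every equilibrium all used lists have TTL $t^*$. Hence every workflow has exactly its LRU hit ratio.*

### 4.2 Sharp Bounds for All Menus

**Definition 2 (Regular Workflows).** The workflows are *regular* if the following hold.

- **(R1)** Each reuse hazard $m_c$ is nonincreasing.
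- **(R2)** For $i<k$, we have $F_i=\varphi_{ik}\circ F_k$ for a continuous, nondecreasing, concave map $\varphi_{ik}$ of $[0,1]$ onto itself.

Condition (R2) is the likelihood ratio order, with smaller indices being faster. It implies $F_i\ge F_k$. Exponential workflows with rates $\mu_1\ge\dots\ge\mu_J$ are regular, whatever their turn counts and sizes.

Define

$$
\Gamma(\rho)=1+\sup_{0<z<1}\left[\frac{\rho}{(1-\rho)L(\rho z)}+\frac z{1-z}\right]^{-1}.
$$

This function is nonincreasing, with $\Gamma(0+)=4/3$ and $\Gamma(1-)=1$. For instance, $\Gamma(0.5)\approx1.23$ and $\Gamma(0.95)\approx1.06$.

**Theorem 1 (The Value of a TTL Menu).** *Let the workflows be regular, and let $V$ be the hit rate of any outcome of a TTL menu.*

(a) *If $m_1(t^*)\ge\dots\ge m_J(t^*)$, then $V\le V^{\rm LRU}$.*

(b) *If $\rho_1\ge\dots\ge\rho_J$, then $V\le\Gamma(\rho_J)V^{\rm LRU}\le\frac43V^{\rm LRU}$.*

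(c) *In general, $V\le(1+\sqrt\kappa/2)V^{\rm LRU}$, where $\kappa=\max_{i\le k}\rho_k/\rho_i$.*

*For every $\rho\in(0,1)$, the factor $\Gamma(\rho)$ is best possible, even for two regular workflows with reuse potential $\rho$. For every $\kappa\ge1$, the factor in (c) cannot be lowered by $1/4$.*

The bounds do not depend on the number of workflows or on the spread of their speeds.

The proof replaces each workflow's lottery by the sure TTL that gives it the same hit probability. Incentives force these sure TTLs to be longer for slower workflows. Relative to LRU, a menu can therefore move memory only from fast workflows to slow ones. Under the condition in (a), every such transfer is unprofitable. Otherwise, the transfer can profit from memory that fast workflows spend on conversations that have already ended. We bound this profit one pair of workflows at a time.

### 4.3 When the Gain Is Bounded

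A slow workflow is hard to screen because a short TTL gives it hits in proportion to the memory it occupies. The next theorem shows that this proportionality is the whole obstacle when workflows differ only in speed.

**Theorem 2 (Dichotomy for Scale Families).** *Fix $\rho\in(0,1)$ and a Lipschitz IAT distribution $F$ of finite mean. Consider all finite mixtures with $\rho_c=\rho$ and $F_c(t)=F(\mu_ct)$. The ratio $V/V^{\rm LRU}$ is bounded over all such mixtures and all outcomes of TTL menus if and only if*

$$
\liminf_{t\downarrow0}\frac{F(t)}t>0 .
$$

*If the condition fails, two workflows and two labels already make the ratio unbounded.*

In particular, self-reported labels can be very valuable for lognormal IATs, the model that Arif et al. (2026) use for human conversations.

## 5. Rules That Use the Conversation History

We now let the server condition on past IATs and sizes. In this section all turn counts are geometric with the same continuation probability $p\in(0,1)$, so $\rho_c=p_c(x)=p$.

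**Theorem 3 (The Value of Labels Beyond Histories).**

(a) *For regular workflows, every outcome of a forgetful rule satisfies $V\le\Gamma(p)V^{\rm free}$.*

(b) *For $J$ exponential workflows, every outcome of every rule satisfies $V\le JV^{\rm free}$. The same bound holds for every equilibrium of every capacity-$N$ policy.*

(c) *For every $J\ge2$ and $\delta>0$, there are $J$ exponential workflows, a value of $p$, and an outcome with $V\ge(J-1-\delta)V^{\rm free}$.*

(d) *With verified labels, the ratio of the optimal limiting WAQ-LRU hit rate to $V^{\rm free}$ is unbounded over pairs of exponential workflows.*

Parts (a) and (c) identify the source of large gains for these workflows. Observing behavior is not enough, because the server must also hold a client to an earlier declaration. In the construction for (c), each label commits the conversation to a different test of its speed. A slow conversation can attempt only one of these tests, whereas a label-free policy must offer it all of them.

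Parts (b) and (d) show that no form of auditing can replace verification. For two workflows, WAQ-LRU with verified labels can exceed every self-reporting policy by an arbitrarily large factor.

## 6. Application to the Three Experimental Mixtures

GSY test WAQ-LRU on three mixtures of two workflows with exponential target IATs. Their practical model has the form of Section 3.1, with $\rho_c$ computed from hashable blocks. Table 1 evaluates the condition of Theorem 1(a) from their published statistics, at capacity 4,608 and total arrival rate one. Their scaling of the arrival rate does not affect the comparison.

**Table 1.** Reuse hazards at the LRU TTL, in units of $10^{-3}$ per second. The last two columns are the limiting hit ratios predicted by GSY.

| Mixture | $t^*$ (s) | Fast hazard | Slow hazard | LRU | Verified WAQ-LRU |
|---|---|---|---|---|---|
| Main text | 249 | 1.20 | 0.39 | 17.73% | 21.41% |
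| Group A | 213 | 1.45 | 0.43 | 20.45% | 23.78% |
| Group B | 232 | 1.33 | 0.43 | 18.11% | 21.90% |

The condition holds by a factor of about three in each case. In all three fitted models, therefore, no TTL menu has a higher limiting hit ratio than LRU. The reported gains require labels that clients cannot choose, or do not choose selfishly. We ran no new serving experiments.

## 7. Conclusion

We studied workflow-aware eviction when clients choose their own labels. For regular workflows whose reuse potential does not decrease with speed, LRU attains at least three quarters of the limiting hit ratio of every TTL menu, and this is sharp. Larger gains are possible when very early returns are rare, when slow workflows are much more reusable, or when the server remembers declarations and audits them.

Several questions remain. We have not determined the best constant in Theorem 1(b) for exponential IATs alone. The gap between $J-1$ and $J$ is open, and our lower bound uses extreme parameters. It would also be useful to study clients who can both misreport and alter their traffic.

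## Appendix A. Proof of Proposition 1

**Part (a).** Regard conversations as points of a marked Poisson process. By the Mecke equation (Last and Penrose 2017, Theorem 4.1), the expected sum of a quantity over all conversations is obtained by inserting one independent conversation into the process and integrating against the intensity. The background has the same law whatever the workflow of the inserted conversation.

Insert a conversation that has history $x$, uses the strategy of workflow $i$, and makes no further turn. Let $G_i(t\mid x)$ be the expected fraction of its session that is reusable after idle time $t$. This is nonincreasing in $t$, because blocks enter only at turns. It does not depend on the true workflow, because the policy sees only the history, the declarations, and the background.

The policy uses only the past. Hence $G_i$ also describes a conversation that will return, up to the time of its return. For workflow $c$, the next turn has density $p_c(x)F_c'(t)$, and it has not occurred by idle time $t$ with probability $1-p_c(x)F_c(t)$. A workflow-$c$ conversation using strategy $i$ therefore has $U_c(G_i)$ expected hits, and its reusable blocks have expected memory-time $C_c(G_i)$.

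Equilibrium gives the first condition in (1). By the Mecke equation and stationarity, hits occur at rate $N\sum_c\lambda_cU_c(G_c)$, and the mean number of reusable blocks in the cache is $N\sum_c\lambda_cC_c(G_c)$. The latter is at most $N$, which gives the second condition.

**Part (b).** Fix $\delta\in(0,1)$. At each turn, draw a timer from the rule and replace it by zero with probability $\delta$. A timer stops when it expires or when its conversation returns. The *virtual load* is the total size of the sessions whose timers are running.

Retain a session for the duration of its timer if the virtual load at its turn, including that session, is at most $N$. Otherwise discard it, but let its timer run. All sessions resident at a given time were counted when the most recent of them was admitted. The capacity is thus never exceeded.

The stationary virtual load $Y_N$ is a sum of $N$ i.i.d. variables of mean at most $1-\delta$. By the law of large numbers, $\pi_N(R)=\mathbb P(Y_N\le N-R)\to1$ for every $R$.

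The background is independent of an inserted conversation. A strategy with profile $G$ under the rule therefore has profile $(1-\delta)\pi_N(R_j)G$ under this policy. Its payoff differs from $U_c(G)$ by at most

$$
\mathbb E\sum_{j\le M_c}R_{c,j}\bigl(\delta+1-\pi_N(R_{c,j})\bigr),
$$

uniformly over strategies. By dominated convergence, this bound tends to $\delta A_c/\lambda_c$. Letting $\delta$ tend to zero slowly with $N$ proves the claim. ∎

## Appendix B. Proofs of Results in Section 4

### B.1 Proof of Proposition 2

The choice $y_{c\ell}=\alpha_\ell$ gives TTL $t^*$ to every list with positive quota, so it is an equilibrium.

Conversely, in an equilibrium all used lists have the largest TTL $t$, because each $F_c$ is strictly increasing. This TTL is positive, since some quota is positive. It is finite, since $K_c(t)\ge(1-\rho_c)t$. Hence the used lists are exactly those with positive quota. Summing their equations gives $\sum_cA_cK_c(t)=1$, so $t=t^*$. ∎

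### B.2 Proof of Theorem 1

Let $X_c$ be the random TTL that workflow $c$ receives, including its randomization over labels. For a TTL menu, (1) becomes

$$
\mathbb EF_c(X_c)\ge\mathbb EF_c(X_i),\qquad\sum_cA_c\,\mathbb EK_c(X_c)\le1, \tag{2}
$$

and $V=\sum_cA_c\mathbb EH_c(X_c)$. The upper bounds use nothing about the menu beyond (2).

**Lemma B.1 (Certainty Equivalents).** *The number $\xi_c=\min\{t:F_c(t)\ge\mathbb EF_c(X_c)\}$ exists, and*

$$
F_c(\xi_c)=\mathbb EF_c(X_c),\qquad K_c(\xi_c)\le\mathbb EK_c(X_c).
$$

*Moreover, $\xi_i\le\xi_k$ and $F_i(\xi_i)\ge F_k(\xi_k)$ whenever $i<k$.*

*Proof.* The function $K_c$ is an increasing bijection of $[0,\infty)$. The function $H_c\circ K_c^{-1}$ has derivative $m_c\circ K_c^{-1}$, so it is concave by (R1). Jensen's inequality gives $H_c(t)\ge\mathbb EH_c(X_c)$ at $t=K_c^{-1}(\mathbb EK_c(X_c))$. Together with continuity, this proves the first assertions.

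For $i<k$, condition (2) and Jensen's inequality give

$$
F_i(\xi_k)=\varphi_{ik}\bigl(\mathbb EF_k(X_k)\bigr)\ge\varphi_{ik}\bigl(\mathbb EF_k(X_i)\bigr)\ge\mathbb EF_i(X_i).
$$

Hence $\xi_i\le\xi_k$. Finally, $\mathbb EF_i(X_i)\ge\mathbb EF_i(X_k)\ge\mathbb EF_k(X_k)$. ∎

**Lemma B.2 (Properties of $\Gamma$).** *The function $\Gamma$ is nonincreasing, with $\Gamma(0+)=4/3$ and $\Gamma(1-)=1$.*

*Proof.* Expanding the logarithm gives

$$
g(\rho,z):=\frac{(1-\rho)L(\rho z)}\rho=\sum_{n\ge1}(1-\rho)\rho^{n-1}\frac{z^n}n .
$$

This is the mean of a decreasing sequence under a geometric law that increases stochastically with $\rho$. Thus $g$ is nonincreasing in $\rho$, and $g(0+,z)=z$. The minimum of $1/z+z/(1-z)$ is $3$, so $\Gamma(0+)=4/3$. Also, $\Gamma(\rho)-1\le g(\rho,1)\to0$ as $\rho\to1$. ∎

**Lemma B.3 (Transfer Between Two Workflows).** *Suppose that $\xi_i<t^*<\xi_k$, and let $\alpha,\beta>0$ satisfy*

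$$
\beta\,[K_k(\xi_k)-K_k(t^*)]\le\alpha\,[K_i(t^*)-K_i(\xi_i)]. \tag{3}
$$

*Put*

$$
\Delta=\beta\,[H_k(\xi_k)-H_k(t^*)]-\alpha\,[H_i(t^*)-H_i(\xi_i)],\qquad S=\alpha H_i(t^*)+\beta H_k(t^*).
$$

*Then:*

(a) $\Delta\le0$ *if* $m_i(t^*)\ge m_k(t^*)$;

(b) $\Delta\le(\Gamma(\rho_k)-1)S$ *if* $\rho_i\ge\rho_k$;

(c) $\Delta\le(\sqrt\kappa/2)\,S$ *in all cases.*

*Proof.* Lemma B.1 gives $i<k$. We may assume that $\Delta>0$. Write $w=H_k(t^*)$ and $v=H_k(\xi_k)$. Then $w<v\le\rho_k$. Also $w>0$, because (R1) makes $H_k$ concave. Let

$$
r=\frac{v-w}{K_k(\xi_k)-K_k(t^*)} .
$$

This is an average of $m_k$ over $(t^*,\xi_k)$, so $r\le m_k(s)$ for all $s\le t^*$. In particular,

$$
rt^*\le\int_0^{t^*}m_k(s)\,ds=L(w). \tag{4}
$$

The definition of $\Delta$ and inequality (3) give

$$
\Delta\le\beta(v-w),\qquad
\Delta\le\alpha\int_{\xi_i}^{t^*}\bigl[r(1-H_i(s))-H_i'(s)\bigr]\,ds. \tag{5}
$$

*(a)* For $s\le t^*$ we have $r\le m_k(t^*)\le m_i(t^*)\le m_i(s)$. The integrand in (5) is therefore nonpositive.

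*(b)* By (R2), $H_i$ is a concave function of $H_k$, and this function takes the value $\rho_i$ at $\rho_k$. Comparing its slope with the chord to that endpoint, we obtain for $s\le t^*$

$$
H_i'(s)\ge H_k'(s)\,\frac{\rho_i-H_i(s)}{\rho_k-H_k(s)}
\ge r\,\frac{1-H_k(s)}{\rho_k-H_k(s)}\,\bigl(\rho_i-H_i(s)\bigr)
\ge r\,\frac{\rho_i-H_i(s)}{\rho_i}.
$$

The last step uses $(1-u)/(\rho_k-u)\ge1/\rho_k\ge1/\rho_i$. The integrand in (5) is thus at most

$$
rH_i(s)\frac{1-\rho_i}{\rho_i}\le rH_i(t^*)\frac{1-\rho_k}{\rho_k}.
$$

By (4), $\Delta\le\alpha H_i(t^*)L(w)(1-\rho_k)/\rho_k$. Also $\Delta\le\beta(\rho_k-w)$. These inequalities bound the two terms of $S$ from below:

$$
S\ge\Delta\left[\frac{\rho_k}{(1-\rho_k)L(w)}+\frac w{\rho_k-w}\right].
$$

Taking $z=w/\rho_k$ in the definition of $\Gamma$ proves (b).

*(c)* Put $y=w/(v-w)$. The integrand in (5) is at most $r$. Since $v\le1$,

$$
\Delta\le\alpha L(w)\le\frac{\alpha w}{1-w}\le\alpha vy .
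$$

Lemma B.1 gives $H_i(t^*)\ge\rho_iF_i(\xi_i)\ge\rho_iF_k(\xi_k)\ge v/\kappa$. Hence $\alpha H_i(t^*)\ge\Delta/(\kappa y)$. The first inequality in (5) gives $\beta w\ge\Delta y$. Therefore

$$
S\ge\Delta\Bigl(\frac1{\kappa y}+y\Bigr)\ge\frac{2\Delta}{\sqrt\kappa}. \qquad\blacksquare
$$

**Proof of the upper bounds.** Let $P=\{i:\xi_i<t^*\}$ and $Q=\{k:\xi_k>t^*\}$. If $Q$ is empty, then $V\le V^{\rm LRU}$. Otherwise define

$$
D_i=A_i[K_i(t^*)-K_i(\xi_i)]\quad(i\in P),\qquad E_k=A_k[K_k(\xi_k)-K_k(t^*)]\quad(k\in Q),
$$

and let $D$ and $E$ be their sums. Lemma B.1 and (2) give $\sum_cA_cK_c(\xi_c)\le1$, so $0<E\le D$.

To each pair $(i,k)\in P\times Q$, assign the weights $\alpha=A_iE_k/E$ and $\beta=A_kD_i/D$. They satisfy (3). The weights of each workflow in $P\cup Q$ sum to its rate $A_c$. Consequently, the values of $\Delta$ sum to $V-V^{\rm LRU}$, and the values of $S$ sum to at most $V^{\rm LRU}$.

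Every pair has $i<k$. Summing Lemma B.3 proves (a), (b), and (c), where (b) also uses $\Gamma(\rho_k)\le\Gamma(\rho_J)$.

**Proof of sharpness.** Fix $\rho_1\le\rho_2$ and $z,\eta\in(0,1)$. Take $\mu_2=1$, take $\mu_1$ large, and let

$$
H_c(t)=(1-e^{-\mu_ct})\wedge\rho_c,\qquad T_c=L(\rho_c)/\mu_c .
$$

Geometric turn counts with unit increments realize these reuse potentials. The hazard $m_c$ equals $\mu_c$ before $T_c$ and zero afterwards. Moreover, $H_1=(1-(1-H_2)^{\mu_1})\wedge\rho_1$. The workflows are therefore regular.

Put $t=L(\rho_2z)$, $A_2=1/\rho_2$, and $A_1=(1-z)/K_1(t)$. Since $K_2=H_2$ on $[0,T_2]$, we have $t^*=t$. For large $\mu_1$, it follows that $V^{\rm LRU}=A_1\rho_1+z$.

Let label 1 give the sure TTL $T_1$. Let label 2 give $T_2$ with probability $1-\eta$, and zero otherwise. For large $\mu_1$, each workflow strictly prefers its own label. The occupancy is at most $A_1T_1+1-\eta\le1$, and $V=A_1\rho_1+1-\eta$.

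Let $\mu_1\to\infty$, so that $K_1(t)\to(1-\rho_1)t$, and then let $\eta\to0$. We obtain

$$
\frac V{V^{\rm LRU}}\to1+\left[\frac{\rho_1}{(1-\rho_1)L(\rho_2z)}+\frac z{1-z}\right]^{-1}.
$$

For $\rho_1=\rho_2=\rho$, the supremum over $z$ is $\Gamma(\rho)$. For $\rho_2=\kappa\rho_1\to0$ and $z=1/(1+\sqrt\kappa)$, the limit is

$$
1+\frac{\kappa}{1+2\sqrt\kappa}>\frac34+\frac{\sqrt\kappa}2. \qquad\blacksquare
$$

### B.3 Proof of Theorem 2

We use the bounds $(1-\rho)t\le K_c(t)\le t$ throughout.

**Bounded case.** If the limit inferior is positive, there are constants $0<c_0\le c_1$ such that

$$
c_0(t\wedge1)\le F(t)\le c_1(t\wedge1).
$$

Put $\gamma=c_1/c_0$, $A=\sum_cA_c$, and $\Sigma=\sum_cA_c(\mu_c/A\wedge1)$. Since $t^*\ge1/A$, we have $V^{\rm LRU}\ge\rho c_0\Sigma$. Condition (2) gives $\sum_cA_c\mathbb EX_c\le1/(1-\rho)$.

Order the rates so that $\mu_1\ge\dots\ge\mu_J$. Choose $k$ such that both $\sum_{c\le k}A_c$ and $\sum_{c\ge k}A_c$ are at least $A/2$. Some $l\ge k$ then has $\mathbb EX_l\le2/((1-\rho)A)$.

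For $i\le k$, the incentive constraint of workflow $l$ gives

$$
\mathbb E[\mu_iX_i\wedge1]\le\frac{\mu_i}{\mu_l}\mathbb E[\mu_lX_i\wedge1]
\le\gamma\frac{\mu_i}{\mu_l}\mathbb E[\mu_lX_l\wedge1]\le\frac{2\gamma}{1-\rho}\cdot\frac{\mu_i}A .
$$

The left side is also at most one. Hence $\sum_{i\le k}A_i\mathbb E[\mu_iX_i\wedge1]\le2\gamma\Sigma/(1-\rho)$. For the remaining workflows,

$$
\sum_{c>k}A_c\mathbb E[\mu_cX_c\wedge1]\le\frac{\mu_k}{1-\rho}\wedge A\le\frac{A(\mu_k/A\wedge1)}{1-\rho}\le\frac{2\Sigma}{1-\rho}.
$$

Adding the two estimates and multiplying by $\rho c_1$ gives

$$
\frac V{V^{\rm LRU}}\le\frac{2\gamma(\gamma+1)}{1-\rho}.
$$

**Unbounded case.** Fix $s$ with $F(s)>0$. Let $\eta\to0$ along a sequence on which $F(\eta s)/\eta\to0$. Set

$$
\mu_1=1,\quad\mu_2=\eta,\quad q=\frac{F(\eta s)}{F(s)}+\eta^2,\quad A_1=\frac1{2s},\quad A_2=\frac\eta{2qs}.
$$

Then $q\to0$ and $A_2\to\infty$.

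Let label 1 give the sure TTL $s$. Let label 2 give $s/\eta$ with probability $q$, and zero otherwise. Workflow 1 strictly prefers label 1 once $q<F(s)$. Workflow 2 strictly prefers label 2, since $qF(s)>F(\eta s)$. The occupancy is at most $A_1s+A_2qs/\eta=1$, and $V\ge\rho F(s)/(2s)$.

Under LRU, $t^*\le1/((1-\rho)A_2)$. If $L_F$ is the Lipschitz constant of $F$, then

$$
V^{\rm LRU}\le\rho L_F(A_1+\eta A_2)t^*\le\frac{\rho L_F}{1-\rho}\Bigl(\frac{A_1}{A_2}+\eta\Bigr)\to0. \qquad\blacksquare
$$

## Appendix C. Proof of Theorem 3

### C.1 Forgetful Rules

Under a forgetful rule, a declaration affects only the current TTL, and histories evolve independently of declarations. An optimal strategy therefore maximizes the current hit probability at $\omega_c$-almost every history.

Let $\omega=\sum_c\lambda_c\omega_c$ and $A_c(x)=\lambda_c\,(d\omega_c/d\omega)(x)$. Let $X_{c,x}$ be the TTL received by workflow $c$ at history $x$. For $\omega$-almost every $x$, these variables satisfy the incentive constraints in (2) among the workflows with $A_c(x)>0$, and their occupancy is finite. Define the measurable function $t(x)$ by

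$$
\sum_cA_c(x)K_c(t(x))=\sum_cA_c(x)\,\mathbb EK_c(X_{c,x}).
$$

If this occupancy is positive, rescale the weights to make it one and apply Theorem 1(b). This gives

$$
\sum_cA_c(x)\,\mathbb EH_c(X_{c,x})\le\Gamma(p)\sum_cA_c(x)H_c(t(x)).
$$

If the occupancy is zero, both sides vanish. Integrate with respect to $\omega$. The label-free rule with TTL $t(x)$ has the same occupancy as the given outcome and at least $1/\Gamma(p)$ of its hit rate. This proves (a). ∎

### C.2 The Upper Bound for Arbitrary Rules

We use only (1), so Proposition 1(a) extends the bound to finite systems. Order the rates so that $\mu_1\ge\dots\ge\mu_J$.

Profiles form a convex set, and $U_c$ and $C_c$ are linear. The optimal label-free hit rate is therefore a finite, nondecreasing, concave function of the memory budget. Let $\nu\ge0$ be a supergradient at budget one. Every profile $G$ of finite occupancy satisfies

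$$
\sum_c\lambda_c(U_c-\nu C_c)(G)\le V^{\rm free}-\nu. \tag{6}
$$

If $\nu=0$, large constant TTLs show that $V^{\rm free}=p\sum_cA_c$. No outcome can exceed this value. We may thus assume that $\nu>0$.

For exponential IATs,

$$
\frac1{m_c(t)}=\frac1{\mu_c}\Bigl(1+\frac{1-p}p\,e^{\mu_ct}\Bigr). \tag{7}
$$

Fix $i$. Let $\tau=\inf\{t\ge0:m_i(t)\le\nu\}$, which is finite, and put $G(t\mid x)=G_i(t\mid x)\mathbb 1\{t<\tau\}$. We bound each term of (6) from below for this profile.

*Workflow $i$.* Since $H_i'\le\nu(1-H_i)$ after $\tau$,

$$
(U_i-\nu C_i)(G)\ge(U_i-\nu C_i)(G_i).
$$

*Faster workflows.* For $c<i$ and $t\le\tau$,

$$
H_c(t)-\nu K_c(t)\ge H_i(t)-\nu K_i(t)\ge0 .
$$

At each history, $G$ agrees almost everywhere with the survival function of a TTL in $[0,\tau]$. Hence $(U_c-\nu C_c)(G)\ge0$.

*Slower workflows.* Let $c>i$ and $t<\tau$. The quantity $(e^{\mu t}-1)/\mu$ is nondecreasing in $\mu$. By (7),

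$$
\frac1{m_c(t)}-\frac1{m_c(0)}=\frac{1-p}p\cdot\frac{e^{\mu_ct}-1}{\mu_c}
\le\frac{1-p}p\cdot\frac{e^{\mu_it}-1}{\mu_i}\le\frac1{m_i(t)}\le\frac1\nu .
$$

Multiplying by $\nu H_c'(t)$ gives $\nu(1-H_c)-H_c'\le\nu H_c'/m_c(0)$. Integrating against $G$ and $\omega_c$, we obtain

$$
(\nu C_c-U_c)(G)\le\frac{\nu U_c(G)}{m_c(0)}\le\frac{\nu U_c(G_c)}{m_c(0)}\le\nu C_c(G_c).
$$

The second inequality uses $G\le G_i$ and the incentive constraint in (1). The third uses $m_c(t)\le m_c(0)$.

Substituting these three bounds into (6) gives

$$
\lambda_i(U_i-\nu C_i)(G_i)\le V^{\rm free}-\nu+\nu\sum_{c>i}\lambda_cC_c(G_c).
$$

The right side is at most $V^{\rm free}$ for $i<J$, and it equals $V^{\rm free}-\nu$ for $i=J$. Sum over $i$ and add $\nu\sum_i\lambda_iC_i(G_i)\le\nu$. The result is $V\le JV^{\rm free}$, which proves (b). ∎

### C.3 The Lower Bounds

In both constructions the increments are one, so $R_{c,j}=j$.

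**Part (c).** Put $n=J-1$. Take $\theta,p\in(0,1)$ with $np<(1-e^{-\theta})^n$, and take $\varepsilon>0$. We will let $\varepsilon\to0$, then $p\to0$, and then $\theta\to0$. Set

$$
\mu_k=p\theta\Bigl(\frac k\varepsilon\Bigr)^{1/k},\qquad
\lambda_k=\frac1{k(p\theta)^k}=\frac1{\varepsilon\mu_k^k}\qquad(1\le k\le n),
$$

and let $\mu_J=1$ and $\lambda_J=(1-\theta)p/\varepsilon$. As $\varepsilon\to0$, we have $\mu_k\to\infty$ for $k\le n$, and $\mu_k/\mu_l\to0$ for $l<k\le n$.

*The rule.* There are $n$ labels, and only the first declaration counts. Under label $l$, a session receives TTL $\theta/\mu_l$ after turn $l$ if its first $l-1$ IATs were all at most $\theta/\mu_l$. In all other cases its TTL is zero. Workflow $c$ obtains

$$
u_c(l)=l\,p^l\bigl(1-e^{-\theta\mu_c/\mu_l}\bigr)^l
$$

expected hits from label $l$. Its expected memory-time is at most

$$
l\,p^{l-1}\Bigl(\frac{\theta\mu_c}{\mu_l}\Bigr)^{l-1}\frac\theta{\mu_l}=\frac{\varepsilon\mu_c^{\,l-1}}p .
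$$

*Incentives.* Let $k\le n$. For $l>k$, we have $u_k(l)\le np^{k+1}<u_k(k)$. For $l<k$, we have $u_k(l)\to0$ as $\varepsilon\to0$, while $u_k(k)$ stays fixed. Thus workflow $k$ strictly prefers label $k$ for small $\varepsilon$.

Whichever label workflow $J$ chooses, the total occupancy is at most $1-\theta+\sum_{k\le n}1/(p\mu_k)$. This is below one for small $\varepsilon$. We therefore have an outcome with

$$
V\ge\sum_{k\le n}\Bigl(\frac{1-e^{-\theta}}\theta\Bigr)^k,
$$

and the right side tends to $n$ as $\theta\to0$.

*Label-free rules.* Fix a label-free profile of occupancy at most one. Let $e_j$ be the expected hits of a workflow-$J$ conversation in the gap after turn $j$. Since $m_J\le p$,

$$
\sum_je_j=U_J\le pC_J\le\frac p{\lambda_J}=\frac\varepsilon{1-\theta}.
$$

In particular, $\lambda_JU_J\le p$.

The joint density of $(W_1,\dots,W_j)$ under workflow $k$ is at most $\mu_k^j$ times its density under workflow $J$. Workflow $k$ therefore obtains at most $(\mu_k^je_j)\wedge(jp^j)$ expected hits in gap $j$. Using the first bound for $j\le k$ and the second for $j>k$ gives

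$$
\lambda_kU_k\le\frac{e_k}\varepsilon+\frac1{(1-\theta)\mu_k}+\frac{\sum_{j>k}jp^j}{k(p\theta)^k}.
$$

Summing over all workflows,

$$
V^{\rm free}\le p+\frac1{1-\theta}+\sum_{k\le n}\left[\frac1{(1-\theta)\mu_k}+\frac{\sum_{j>k}jp^j}{k(p\theta)^k}\right].
$$

The right side tends to one in the stated order of limits. This proves (c).

**Part (d).** Take $p=1/2$, $\lambda_1=\mu_1=1$, and $\mu_2=\eta<1$. With verified labels, giving all memory to workflow 1 yields a positive limiting hit rate that depends on neither $\eta$ nor $\lambda_2$.

For a label-free profile of occupancy at most one, $m_2\le p\eta$ gives $\lambda_2U_2\le p\eta$. The likelihood ratio of $j$ IATs under workflow 1 relative to workflow 2 is at most $\eta^{-j}$. Consequently,

$$
V^{\rm free}\le p\eta+\sum_{j\ge1}\Bigl(\frac{p\,\eta^{1-j}}{\lambda_2}\wedge jp^j\Bigr).
$$

The sum tends to zero as $\lambda_2\to\infty$, by dominated convergence. Letting $\eta\to0$ afterwards proves (d). ∎
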